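# Optimal Multipliers in Robust Decomposable Markov Decision Processes: A Counterexample and Two Corrected Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Dimitrov, Dimitrov and Chukova (2014) asserts that the tightest Lagrangian bound for a finite horizon, robust, decomposable Markov decision process (MDP) is obtained by minimizing an unweighted sum of state values in each period. We show that this theorem is false, already for three identical two-state MDPs and a uniform initial distribution. We then give short proofs of two corrected versions. The first recovers both conclusions on every finite instance with compact uncertainty sets and satisfiable budgets, provided the sums are suitably weighted and ties are suitably broken. It is an existence result. The second characterizes when the original backward pass is optimal for all starting periods and initial distributions. Finally, we show that computing the tightest bound is NP-hard when the horizon is part of the input, even with one resource and interval uncertainty.

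*Keywords:* Markov processes, Robust dynamic programming, Lagrangian relaxation

## 1. Introduction

A school district that divides a yearly budget among its schools seldom knows exactly how they will respond. Dimitrov, Dimitrov and Chukova (2014), hereafter DDC, model this as a robust, decomposable MDP and bound its value by putting a price on each year's budget. Their Theorem 4.4 states that optimizing the prices one year at a time, by a particular rule, gives the same bound as optimizing them jointly.

That theorem cannot be given a simpler proof at full strength, because it is false. This paper makes three contributions: 1) a counterexample that can be checked by hand, 2) two corrected theorems with short proofs, one modifying the rule and the other adding a hypothesis, and 3) a proof that the joint problem is NP-hard, so that no polynomial-time method solves it in general unless P = NP. We use none of DDC's lemmas.

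Section 2 describes the problem informally, and Section 3 reviews earlier work. Section 4 gives the formulation and the counterexample. Section 5 proves the corrected theorems, Section 6 proves hardness, and Section 7 concludes.

## 2. The Model

In DDC's terminology, each school is a *little MDP* whose transition probabilities are known only to lie in given sets. The district controls their product, the *big MDP*, and plans against the worst transitions. Only the yearly budget links the schools.

Replacing the budgets by prices removes this link and gives an upper bound on the district's value in every state. The difficulty is that a price which tightens the bound in one state may loosen it in another. A high price suits a year in which many schools can use money, and a low price suits a year in which none can. The right compromise depends on which states will occur. DDC's rule counts all states equally, including those that are never visited.

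## 3. Related Work

Nilim and El Ghaoui (2005) and Iyengar (2005) establish dynamic programming for robust MDPs. Our backward inductions use the monotonicity argument of Lemma 1 of Nilim and El Ghaoui, as DDC do. We apply it with the multipliers held fixed, where monotonicity is valid.

Hawkins (2003) and Adelman and Mersereau (2008) develop Lagrangian decomposition for weakly coupled MDPs with known transitions. There the best multipliers solve one linear program whose objective contains the initial distribution; see also Ye et al. (2014). DDC extend the decomposition and the upper bound to robust MDPs. Those two results are correct, and Section 4.2 rederives them briefly.

Mannor et al. (2012) use vertex cover to prove hardness for robust MDPs whose uncertainty is coupled across states. Our reduction starts from the same problem, but our uncertainty is uncoupled and the hardness lies in choosing multipliers.

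Hau et al. (2023) refute published decompositions for risk-averse MDPs. Kitamura et al. (2026) refute claimed guarantees for subgradient methods in robust MDPs and prove hardness for robust constrained MDPs. These results concern different optimization problems from ours. We know of no earlier correction of DDC's theorem.

The separation step in Theorem 5.1 is the standard justification of weighted sums in convex multiobjective optimization (Boyd and Vandenberghe, 2004, Section 4.7).

## 4. Mathematical Formulation of the Model

### 4.1. Notation

The little MDPs are indexed by a finite set $I$. Little MDP $i$ has a finite state set $\mathcal S_i$, finite action sets $\mathcal A_i(s)$, rewards $r_i(s,a)$ and costs $C^i_t(s,a)\in\mathbb R^m$. Its uncertainty sets $\mathbb P^i_{s,a}$ are nonempty compact sets of probability vectors on $\mathcal S_i$. Decisions are made in periods $1,\dots,T-1$, with budgets $b_t\in\mathbb R^m$ and discount factor $\beta\in(0,1]$.

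The big MDP has states $\mathbf s\in\mathbf S=\prod_i\mathcal S_i$ and actions $\mathbf a\in\mathbf A(\mathbf s)=\prod_i\mathcal A_i(\mathbf s[i])$. Its reward $\mathbf r$ and cost $\mathbf C_t$ are sums over $i$. Its uncertainty set $\mathbb P_{\mathbf s,\mathbf a}$ consists of the product distributions with factors $p^i\in\mathbb P^i_{\mathbf s[i],\mathbf a[i]}$.

Write $d_t(\mathbf s,\mathbf a)=b_t-\mathbf C_t(\mathbf s,\mathbf a)$, and call $\mathbf a$ *affordable* if $d_t(\mathbf s,\mathbf a)\ge0$. We assume that the budgets are satisfiable, meaning that every state has an affordable action in every period. The big MDP is not defined otherwise. These assumptions hold throughout.

A *value vector* $v$ has one block $v^i\in\mathbb R^{\mathcal S_i}$ for each $i$. It represents the function
$$\bar v(\mathbf s)=\sum_{i}v^i[\mathbf s[i]].$$
We write $u\le v$ for the componentwise order, and $u\preceq v$ for the weaker relation $\bar u\le\bar v$. The terminal vector $v_T$ is given. For an initial distribution $\alpha$ on $\mathbf S$, let $q^i$ be its $i$th marginal, so that $q\cdot v=\sum_{\mathbf s}\alpha[\mathbf s]\bar v(\mathbf s)$. Finally, $x^+=\max\{x,0\}$.

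### 4.2. Bounding the big MDP

The value function of the big MDP is defined by $\mathbf V_T=\bar v_T$ and
$$\mathbf V_t(\mathbf s)=\max_{\mathbf a\text{ affordable}}\Big[\mathbf r(\mathbf s,\mathbf a)+\beta\min_{\mathbf p\in\mathbb P_{\mathbf s,\mathbf a}}\mathbf p\cdot\mathbf V_{t+1}\Big].$$
For a multiplier $\lambda\ge0$ and a value vector $w$, define the relaxed update
$$B_t(\lambda,w)^i[s]=\frac{\lambda\cdot b_t}{|I|}+\max_{a\in\mathcal A_i(s)}\Big[r_i(s,a)-\lambda\cdot C^i_t(s,a)+\beta\min_{p\in\mathbb P^i_{s,a}}p\cdot w^i\Big].$$

**Lemma 4.1.** *Let $c_w(\mathbf s,\mathbf a)=\mathbf r(\mathbf s,\mathbf a)+\beta\min_{\mathbf p\in\mathbb P_{\mathbf s,\mathbf a}}\mathbf p\cdot\bar w$. Then*
$$\overline{B_t(\lambda,w)}(\mathbf s)=\max_{\mathbf a\in\mathbf A(\mathbf s)}\big[c_w(\mathbf s,\mathbf a)+\lambda\cdot d_t(\mathbf s,\mathbf a)\big].\tag{1}$$
*This quantity is convex and bounded below as a function of $\lambda\ge0$. For every $\varepsilon\ge0$,*
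$$\bar u\le\bar w-\varepsilon\quad\Longrightarrow\quad\overline{B_t(\lambda,u)}\le\overline{B_t(\lambda,w)}-\beta\varepsilon.\tag{2}$$

*Proof.* Linearity of expectation gives $\mathbf p\cdot\bar w=\sum_ip^i\cdot w^i$. The $p^i$ range independently, as do the actions $\mathbf a[i]$. Hence both the minimum and the maximum split over $i$, which gives (1). Convexity and (2) can be read from (1), and any affordable action gives a lower bound. □

For a sequence $\Lambda=(\lambda_1,\dots,\lambda_{T-1})\ge0$, put $v^\Lambda_T=v_T$ and $v^\Lambda_t=B_t(\lambda_t,v^\Lambda_{t+1})$.

**Lemma 4.2.** *We have $\mathbf V_t\le\bar v^\Lambda_t$ for all $t$. If $v_t\ge B_t(\lambda_t,v_{t+1})$ for all $t<T$, then $v^\Lambda_t\preceq v_t$ for all $t$.*

*Proof.* Both statements follow by backward induction from equality at $T$. For the first, restrict (1) to affordable actions and drop the nonnegative term $\lambda_t\cdot d_t$. For the second, use (2) with $\varepsilon=0$. □

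### 4.3. The joint and stagewise problems

Let $F_t(w)=\{v: v\ge B_t(\lambda,w)\text{ for some }\lambda\ge0\}$. The tightest Lagrangian bound is the value of
$$\min\ q\cdot v_1\quad\text{subject to}\quad v_t\in F_t(v_{t+1}),\quad t=1,\dots,T-1.\tag{Joint}$$
By Lemma 4.2, this value is $\min_{\Lambda\ge0}q\cdot v^\Lambda_1$. Appendix A verifies that the minimum is attained.

A *stage rule* with weights $\mu_t\ge0$ is a function $g_t$ such that $g_t(w)$ minimizes $\mu_t\cdot v$ over $v\in F_t(w)$. For fixed $w$, this minimization is a linear program in $(v,\lambda)$. Stage rules define the problem
$$\min\ q\cdot v_1\quad\text{subject to}\quad v_t\ge g_t(v_{t+1}),\quad t=1,\dots,T-1,\tag{Stage}$$
and the *backward pass* $v^g_T=v_T$, $v^g_t=g_t(v^g_{t+1})$.

DDC's problem (2) is (Joint). Their problem (3)–(4) is (Stage) with unit weights, $\mu_t=\mathbf 1$. Their Theorem 4.4 asserts that unit weights always have the following property.

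> **Equivalence.** (Joint) and (Stage) have equal optimal values, and each optimal solution of (Stage) is optimal for (Joint).

The sets $F_t(w)$ are closed upward, so every feasible point of (Stage) is feasible for (Joint). The backward pass is feasible for (Stage). Therefore *equivalence holds whenever the backward pass is optimal for* (Joint).

### 4.4. A counterexample

Three identical schools share one grant per period, so $m=1$ and $b_t=1$. Each school has states $H$ and $L$, and actions $a\in\{0,1\}$ of cost $a$. The only nonzero reward is $r_i(H,1)=1$, and $v_T=0$. Every uncertainty set is $\mathbb P=\{p:0\le p[H]\le\delta\}$, for an arbitrary fixed $\delta\in[0,1]$. Let $h=\sum_iq^i[H]$ be the expected number of schools that start in $H$.

**Theorem 4.3.** *In this instance, (Joint) has value $\min\{1,h\}$, while (Stage) with unit weights has value $1+\beta+\dots+\beta^{T-2}$. In particular, both parts of equivalence fail when $\alpha$ is uniform and $T\ge3$.*

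*Proof.* Put $\sigma(x)=\min_{p\in\mathbb P}p\cdot x$. Then
$$B_t(\lambda,w)^i[L]=\frac\lambda3+\beta\sigma(w^i),\qquad B_t(\lambda,w)^i[H]=\frac\lambda3+(1-\lambda)^++\beta\sigma(w^i).$$
Up to a term free of $\lambda$, the six coordinates sum to $2\lambda+3(1-\lambda)^+$, whose only minimizer is $\lambda=1$. The stage rule is therefore unique:
$$g_t(w)^i[H]=g_t(w)^i[L]=\tfrac13+\beta\sigma(w^i).$$
By backward induction, the constraints of (Stage) force every coordinate of $v_1$ to be at least $(1+\beta+\dots+\beta^{T-2})/3$. The backward pass attains this bound. The entries of $q$ sum to 3, which gives the value of (Stage).

For (Joint), note that $\sigma(x)=x[L]$ whenever $x[H]\ge x[L]$. Every block of every $v^\Lambda_t$ has this property, so
$$q\cdot v^\Lambda_1=h(1-\lambda_1)^++\sum_{t=1}^{T-1}\beta^{t-1}\lambda_t.\tag{3}$$
The minimum over $\Lambda\ge0$ is $\min\{1,h\}$. A uniform $\alpha$ has $h=3/2$. □

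For uniform $\alpha$ and $\beta=1$, the two values differ by a factor of $T-1$.

DDC require $\lambda\ge0$ for their upper bound but do not repeat this constraint in their programs. Dropping it does not help. The stage objective gains the term $3(-\lambda)^+$ and keeps its unique minimizer, while the value of (Joint) cannot increase.

The faulty step in DDC's proof is the inference from $v\in F_t(w)$ to $g_t(w)\le v$. A vector of least sum need not be least in each coordinate. Listing $H$ first, the vector with blocks $(1,0)$ lies in $F_{T-1}(0)$, whereas $g_{T-1}(0)$ has blocks $(\frac13,\frac13)$.

DDC's Lemma 4.5, which asserts that $g_t$ is monotone, is also false. Change the example so that an unfunded school in $H$ stays there and all other transitions lead to $L$. Let $w$ have blocks $(x,0)$, with $0\le x\le1$. The stage objective is $2\lambda+3\max\{\beta x,1-\lambda\}$, with unique minimizer $\lambda=1-\beta x$. Thus $g_t(w)^i[L]=(1-\beta x)/3$, which decreases in $x$.

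## 5. Solving the Model

Equivalence can be restored by changing the stage rules or by restricting the instance. Neither proof needs $g_t$ to be monotone.

### 5.1. Changing the weights

An optimal value vector cannot be lowered in all states at once. It therefore lies on the boundary of a convex set, and a supporting hyperplane supplies the weights. We use the supporting hyperplane theorem in this form: if $x$ belongs to a convex set $K\subseteq\mathbb R^n$ but not to its interior, then some $\mu\ne0$ satisfies $\mu\cdot v\ge\mu\cdot x$ for all $v\in K$.

**Theorem 5.1.** *For every instance of Section 4.1 and every $\alpha$, there exist weights $\mu_t$ and stage rules with those weights such that the backward pass is optimal for (Joint). Hence equivalence holds for these rules. One can take $\mu_1=q$ and every block $\mu^i_t$ to be a probability vector.*

*Proof.* Let $\Lambda$ minimize $q\cdot v^\Lambda_1$, and write $v^*=v^\Lambda$. We find weights for which each $v^*_t$ minimizes $\mu_t\cdot v$ over $F_t(v^*_{t+1})$. For $t=1$, optimality of $v^*$ shows that $\mu_1=q$ works.

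For $1<t<T$, let
$$K=\{v: B_t(\lambda,v^*_{t+1})\preceq v\text{ for some }\lambda\ge0\}.$$
This set is convex by Lemma 4.1, and $v^*_t\in F_t(v^*_{t+1})\subseteq K$. If $v^*_t$ were interior to $K$, some $\lambda\ge0$ and $\varepsilon>0$ would satisfy $\overline{B_t(\lambda,v^*_{t+1})}\le\bar v^*_t-\varepsilon$. By (2), replacing $\lambda_t$ with $\lambda$ would lower $q\cdot v^\Lambda_1$ by at least $\beta^{t-1}\varepsilon$, a contradiction. So $v^*_t$ minimizes $\mu_t\cdot v$ over $K$ for some $\mu_t\ne0$.

If $\bar z\ge0$, then $v^*_t+z\in K$, and so $\mu_t\cdot z\ge0$. Taking $z$ to be a coordinate vector gives $\mu_t\ge0$. Taking $z$ to be $1$ on one block, $-1$ on another and $0$ elsewhere shows that the blocks of $\mu_t$ have equal sums. Rescale these sums to 1.

Set $g_t(v^*_{t+1})=v^*_t$, and let $g_t(w)$ be any minimizer for other $w$. One exists because $\mu_t\cdot v$ is an average of $\bar v$, so the linear program is bounded below by Lemma 4.1. The backward pass returns $v^*$. □

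### 5.2. Keeping the weights

The next result applies to arbitrary stage rules, including DDC's. By (Joint) *started at $\tau$* we mean the problem with objective $q\cdot v_\tau$ and only the constraints for $t\ge\tau$.

**Theorem 5.2.** *For fixed stage rules $g_t$, each of the following conditions implies the other.*

1. *$v^g_t\preceq B_t(\lambda,v^g_{t+1})$ for all $t<T$ and all $\lambda\ge0$.*
2. *For every $\tau<T$ and every $\alpha$, the sequence $(v^g_t)_{t\ge\tau}$ is optimal for (Joint) started at $\tau$.*

*Under either condition, equivalence holds for every $\alpha$.*

*Proof.* Assume condition 1. For any $\Lambda\ge0$, backward induction and (2) give
$$v^g_t\preceq B_t(\lambda_t,v^g_{t+1})\preceq B_t(\lambda_t,v^\Lambda_{t+1})=v^\Lambda_t.$$
Averaging over $\alpha$ at $t=\tau$ proves condition 2, and the case $\tau=1$ gives equivalence.

Conversely, the sequence $B_t(\lambda,v^g_{t+1}),v^g_{t+1},\dots,v^g_T$ is feasible for (Joint) started at $t$. Applying condition 2 to each point mass $\alpha$ gives condition 1. □

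Condition 1 asks that the price chosen in each period be best for all states of the big MDP simultaneously. It is a weakened form of the inequality that DDC's proof takes to be automatic.

### 5.3. Limits of the correction

The rules in Theorem 5.1 must in general depend on $\alpha$. Take the instance of Section 4.4 with $T=2$. If all schools start in $L$, then by (3) an optimal $v_1$ must use $\lambda_1=0$, so $v^i_1[H]\ge1$ for every $i$. If all schools start in $H$, such a vector has objective at least 3, while the optimum is 1.

Ties also cannot be broken arbitrarily. In the same instance, take $T=3$ and $\delta=0$, and add a third state in which all schools start. It has two actions of cost zero. One pays $\beta/2$ and leads to $L$, and the other pays nothing and leads to $H$. Then
$$q\cdot v^\Lambda_1=\lambda_1+\beta\lambda_2+3\beta\max\{\tfrac12,1-\lambda_2\},$$
whose minimum is $2\beta$, at $\Lambda=(0,\frac12)$.

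Each coordinate of $B_2(\lambda,0)$ is affine on $[0,1]$ and increasing on $[1,\infty)$. So for any $\mu_2\ge0$, one of $B_2(0,0)$ and $B_2(1,0)$ is a valid choice of $g_2(0)$. With that choice, Lemma 4.2 and the last display show that (Stage) has value at least $5\beta/2$.

## 6. Computational Complexity

The proof of Theorem 5.1 starts from an optimal solution, so it gives no algorithm. When the transitions are known, (Joint) is a linear program. With uncertain transitions it becomes hard.

**Theorem 6.1.** *Fix a rational $\beta\in(0,1]$. When the horizon and the little MDPs are part of the input, computing the value of (Joint) is NP-hard. This holds even with one resource, unit budgets, two actions per state, interval uncertainty sets and a known initial state.*

*Proof.* Computing the least size of a vertex cover of a graph is NP-hard (Karp, 1972). Given a graph with vertices $1,\dots,n$ and edge set $E\ne\emptyset$, take $I=E$, $T=n+2$, $b_t=1$ and $v_T=0$. The actions are $a\in\{0,1\}$. They cost $a$ and do not affect transitions.

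School $e$ has an initial state, an absorbing state, and one path of $j$ states for each endpoint $j\in e$. From the initial state, any distribution on the first states of the two paths is allowed. The school then moves deterministically along its path and into the absorbing state. Funding it in the last state of path $j$, which is reached in period $j+1$, earns $\beta^{-j}$. All other rewards are zero. The instance has polynomial size.

Put $x_j=\beta^j\lambda_{j+1}$. The budget terms contribute $\lambda_1+\sum_jx_j$ to the objective. Path $j$ has discounted net reward $\beta^j(\beta^{-j}-\lambda_{j+1})^+=(1-x_j)^+$, and the worst transition selects the poorer path. Hence
$$q\cdot v^\Lambda_1=\lambda_1+\sum_{j=1}^nx_j+\sum_{e\in E}\min_{j\in e}(1-x_j)^+.$$

In minimizing, we may take $\lambda_1=0$ and $x\in[0,1]^n$. The function is concave on this cube, so it is minimized at the indicator vector of some vertex set $U$. There it equals $|U|$ plus the number of edges that miss $U$. Adding one endpoint of each such edge to $U$ gives a cover, so the minimum is at least the least size of a cover. A smallest cover attains that size. □

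## 7. Discussion and Conclusion

DDC's backward pass is feasible for (Joint), so it still gives valid upper bounds, and the policies derived from it still respect the budget. Our results do not contradict their simulations. What fails is the claim that the multipliers are optimal.

Suitable weights and tie-breaking always restore optimality, but they cannot both be found in polynomial time in general unless P = NP. For the original weights, Theorem 5.2 says exactly when the backward pass is optimal from every start. It remains open which natural classes of uncertainty sets allow (Joint) to be solved or closely approximated efficiently.

## Appendix A. Existence of Optimal Multipliers

We use the following standard fact (Schrijver, 1986, Chapter 8). If the polyhedron $\{y:Ay\ge f\}$ contains no line, then each of its points is a convex combination of its vertices plus a vector $z$ with $Az\ge0$.

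**Lemma A.1.** *The function $\Lambda\mapsto q\cdot v^\Lambda_1$ attains its infimum over $\Lambda\ge0$.*

*Proof.* Fix $t$ and a bounded set $W$ of value vectors. We claim there is an $R$ such that, for every $w\in W$ and $\lambda\ge0$, some $\lambda'\in[0,R]^m$ satisfies $B_t(\lambda',w)\preceq B_t(\lambda,w)$.

For each $\mathbf s$, choose an action $\mathbf a_{\mathbf s}$ attaining the maximum in (1) at $\lambda$. The nonnegative multipliers at which all these actions remain maximizers form a polyhedron $D$, which contains $\lambda$ and no line. Write $\lambda=\lambda'+z$, where $\lambda'$ is a convex combination of vertices of $D$, $z\ge0$, and
$$z\cdot d_t(\mathbf s,\mathbf a_{\mathbf s})\ge z\cdot d_t(\mathbf s,\mathbf a)\quad\text{for all }\mathbf s,\mathbf a.$$
Choosing $\mathbf a$ affordable gives $z\cdot d_t(\mathbf s,\mathbf a_{\mathbf s})\ge0$. Since $\mathbf a_{\mathbf s}$ is a maximizer at both $\lambda$ and $\lambda'$, it follows that $B_t(\lambda',w)\preceq B_t(\lambda,w)$.

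Each vertex of $D$ solves a nonsingular linear system. Its matrix comes from a finite list independent of $w$ and $\lambda$, and its right-hand side is bounded for $w\in W$. The vertices are therefore uniformly bounded, which proves the claim.

For $t=T-1,\dots,1$ in turn, let $R_t$ be given by the claim for the set
$$W=\{v^\Lambda_{t+1}:\lambda_k\in[0,R_k]^m\text{ for all }k>t\},$$
which is bounded by continuity. Given any $\Lambda$, use the claim to replace $\lambda_{T-1},\dots,\lambda_1$ in that order. By (2), no replacement increases $q\cdot v^\Lambda_1$. The infimum may thus be taken over the compact set $\prod_t[0,R_t]^m$, where it is attained by continuity. □
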